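# Exact simulation of stochastic neural nets in sublinear time per discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of simulating Coregliano's continuous time version of the Galves–Löcherbach model. Consider $N$ neurons with influences of any signs and size at most $w$, non-expansive decays, and Lipschitz firing rates bounded away from zero and infinity. We give an exact algorithm that spends $O(\min\{N,1+N^{3/2}w\})$ operations per discharge on average. This is $O(\sqrt N)$ in the usual scaling $w=O(1/N)$, where delivering a discharge costs $N$. On a unit time interval, this order is optimal among algorithms that read the influences one at a time. For $w=1/N$ on such an interval, with Coregliano's decays and bounded rates, we also show that the cost per neuron is $O(\log N)$ without inhibition, while inhibition together with a rate that vanishes at rest forces order $N$.

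## 1. Introduction

Coregliano [6] introduced a continuous time version of the model of Galves and Löcherbach [8], designed for exact simulation. His algorithm jumps to the next discharge and then updates all $N$ neurons. Later event-driven methods [7, 11] update only the neurons that receive the discharge. The cost of this delivery is commonly taken as unavoidable: the survey [4] describes a cost linear in the number of synapses as optimal.

We show that stochastic neurons allow most deliveries to be omitted with no change in the law of the process, and we find how many influences must be read. Let the influences have absolute value at most $w$, and let the decays be non-expansive.

1. Suppose the rates are Lipschitz and bounded away from zero and infinity. For every matrix of influences and every time horizon, the net can be simulated exactly with $O(\min\{N,1+N^{3/2}w\})$ operations per discharge (Theorem 3.3). For sparse nets with $K$ inputs per neuron and bounded total absolute influence on each neuron, the cost is $O(\sqrt K\log^3N)$ after one pass over the synapses (Corollary 3.4).
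2. On the time interval $[0,1]$, the first bound is optimal among algorithms that read the influences one at a time. This holds for every decay $V'=-\mu V^\gamma$ studied in [6] and every such rate with positive slope at zero. So sublinear cost is possible exactly when $w=o(N^{-1/2})$. Once $Nw$ exceeds a constant, even an error of $1/2$ in total variation does not lower the order. For exact algorithms, preprocessing the synapses neuron by neuron saves at most a logarithmic factor (Theorem 4.2).
3. Take $w=1/N$, the interval $[0,1]$, and the decays and bounded rates studied in [6], which vanish at zero. Exact simulation costs $O(\log N)$ per neuron if the influences are non-negative, and order $N$ per neuron if inhibition is allowed (Theorems 3.6 and 4.3).

Fast exact methods are known when the rate has a special algebraic form, as for linear Hawkes processes [9]. For general Lipschitz rates, the Kalikow decomposition [8, 14] reads the inputs along nested neighbourhoods. When the influences have equal size, it reads a constant fraction of them on average.

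The work closest to our method is that of Nacu and Peres [12] on Bernoulli factories [10]. They simulate a Lipschitz function of the bias of a coin with a number of tosses whose tail is $O(n^{-1/2})$, and a smooth function with tail $O(n^{-1})$. Their construction computes an average over subsamples, which is feasible because only the number of heads matters. Here the potential depends on the whole sequence of inputs, through a non-linear decay and the truncation at zero, and that average has exponentially many terms. Lemma 3.1 avoids computing it. We also borrow randomized telescoping sums from [15], antithetic splitting from [3], and thinning with an estimated rate from [2].

Section 2 reduces the simulation to an estimation problem, which Section 3 solves. The final section proves the lower bounds.

## 2. Continuous time model

### 2.1. The model

Let $I$ be a set of $N\ge2$ neurons. Neuron $i$ has an initial potential $a(i)\ge0$, a rate function $\varphi_i\colon\mathbb R_+\to\mathbb R_+$ and a continuous decay $V_i\colon\mathbb R_+^2\to\mathbb R_+$. As in [6], the decay is non-decreasing in its first argument and non-increasing in its second, with $V_i(u,0)=u$ and
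$$V_i(u,t+t')=V_i(V_i(u,t),t').\tag{1}$$

Between discharges, the potential $U_t(i)$ follows $V_i$. Neuron $j$ discharges at rate $\varphi_j(U_{t-}(j))$. Its potential is then reset to $0$, and the potential $u$ of each $i\ne j$ becomes $(u+W_{j\to i})^+$.

We assume throughout that there are $w,\Lambda,\beta>0$ such that:

1. $|W_{j\to i}|\le w$ for all $i,j$;
2. the decays are non-expansive, that is, $|V_i(u,t)-V_i(v,t)|\le|u-v|$;
3. each $\varphi_i$ is $\beta$-Lipschitz and bounded by $\Lambda$.

The second assumption holds for the *power decays* of [6], which solve $V'=-\mu V^\gamma$ with $\mu\ge0$ and $\gamma\ge1$.

An algorithm is *exact* on $[0,T]$ if it outputs the list of discharges (times and neurons) with the correct law. We charge one operation for an arithmetic step on real numbers, a logarithm, an exponential, an integer part, or a uniform random variable. We also charge one operation for an evaluation of $V_i$ or $\varphi_i$ and for a memory access, such as reading one influence.

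### 2.2. Replay algorithm

The algorithm stores no current potentials. It keeps the list of past discharges and, for each neuron, the position of its last discharge in that list.

Fix a neuron $i$ and a time $t$, and drop $i$ from the notation. Let $t_0$ be the time of its last discharge before $t$, and let $u_0=0$. If it has not discharged, let $t_0=0$ and $u_0=a(i)$. The later discharges $(t_1,j_1),\dots,(t_n,j_n)$ form a final segment of the list, so $n$ is known. For $x\in\mathbb R^n$, define
$$u_k=\big(V(u_{k-1},t_k-t_{k-1})+x_k\big)^+,\qquad u(x)=V(u_n,t-t_n),\qquad f(x)=\varphi(u(x)).$$
We call this computation the *replay* of $x$. The true rate is $f(x^0)$, where $x^0_k=W_{j_k\to i}$. By (1), zero entries can be skipped, so replaying a vector with $s$ non-zero entries costs $O(1+s)$.

Suppose that, for a constant $\Lambda'$, we can use fresh randomness to sample a variable $F$ with
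$$0\le F\le\Lambda',\qquad \mathbb EF=f(x^0).\tag{2}$$
The *replay algorithm* generates candidate times as a Poisson process of rate $\Lambda'N$. At each candidate it picks a uniform neuron $i$, samples $F$, and appends a discharge of $i$ with probability $F/\Lambda'$.

**Proposition 2.1.** The replay algorithm is exact. If all $\varphi_i\ge\delta>0$, then, conditionally on the candidate times, the length $n$ at any given candidate satisfies
$$\mathbb P(n\ge k)\le\Big(1-\frac{\delta}{\Lambda'N}\Big)^k.$$

*Proof.* Given the past, a candidate of $i$ at time $t$ is accepted with probability $\varphi_i(U_{t-}(i))/\Lambda'$. This is the usual construction of the process by thinning [13].

For the second claim, the neuron $i$ picked at a candidate is independent of the past. If $n\ge k$, none of the $k$ preceding candidates was a discharge of $i$. Each of them is such a discharge with conditional probability at least $\delta/(\Lambda'N)$. ∎

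## 3. Subsampled replay

In this section we obtain (2) while reading few entries of $x^0$. The list of discharges is fixed when we construct $F$. We assume $n\ge1$, since otherwise we can take $F=f(x^0)$.

For an integer $\ell\ge0$, let $S$ contain each index in $\{1,\dots,n\}$ independently with probability $2^{-\ell}$, and put $x^\ell_k=2^\ell x_k^0\mathbf 1_{\{k\in S\}}$. Using geometric gaps, we can sample and replay $x^\ell$ at expected cost $O(1+n2^{-\ell})$. If $\varepsilon$ is an independent vector of uniform signs, the coordinatewise products $(1+\varepsilon)x^\ell$ and $(1-\varepsilon)x^\ell$ each have the law of $x^{\ell+1}$.

The value $f(x^m)$ is cheap for large $m$, but it is biased. We will remove the bias by occasionally estimating one term of a telescoping sum. Since $F/\Lambda'$ must be a probability, these estimates have to be small surely, and not just on average.

### 3.1. Bounded estimators

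The next lemma turns a moment bound proved by a linear recursion into a sure bound. Its proof is a Doob transform with killing.

**Lemma 3.1.** Let $\varepsilon_1,\dots,\varepsilon_s$ be independent uniform signs and let $Y$ be a function of them. Let $\xi_k\in\mathbb R_+^d$ be a function of the first $k$ signs. Suppose that
$$\mathbb E[\xi_k\mid\varepsilon_1,\dots,\varepsilon_{k-1}]\le M_k\xi_{k-1}\ \text{ coordinatewise},\qquad |Y|\le c\cdot\xi_s,$$
where the matrices $M_k$ and the vector $c$ are given, deterministic and non-negative. Then one can sample a variable $\widehat Y$ with
$$\mathbb E\widehat Y=\mathbb EY,\qquad|\widehat Y|\le c\cdot M_s\cdots M_1\xi_0.$$
The cost is $O(1+s)$ if $d\le3$ and the values $\xi_k$ and $Y$ are computed from a state that is updated in $O(1)$ operations per sign.

*Proof.* Compute the vectors $c^{\mathsf T}M_s\cdots M_{k+1}$ in one backward pass, and let $H_k=c\cdot M_s\cdots M_{k+1}\xi_k$. This is a non-negative supermartingale with $|Y|\le H_s$. If $H_0=0$, return $0$.

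Otherwise choose the signs one by one. At step $k$, compute the two possible values $H_k^+$ and $H_k^-$ of $H_k$. Take $\varepsilon_k=\pm1$ with probability $H_k^\pm/(2H_{k-1})$. These probabilities add up to at most $1$; with the remaining probability, stop and return $0$. If all $s$ steps are completed, return $H_0Y/H_s$.

A given sequence of signs is completed with probability $2^{-s}H_s/H_0$, and sequences with $H_s=0$ have $Y=0$. So the output has mean $\mathbb EY$, and it is bounded by $H_0$. ∎

### 3.2. Influences of arbitrary signs

**Lemma 3.2.** At expected cost $O(1+n2^{-\ell})$, one can sample a variable $\Delta_\ell$ with
$$\mathbb E\Delta_\ell=\mathbb Ef(x^\ell)-\mathbb Ef(x^{\ell+1}),\qquad|\Delta_\ell|\le b_\ell:=\beta w\sqrt{2^\ell n}.$$

*Proof.* First fix a vector $x\ne0$ and delete its zero entries, leaving $s$ of them. Replay $(1+\varepsilon)x$ and $x$ side by side. Let $D_k$ be the difference of the two potentials just after input $k$, with $D_0=0$.

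The decay turns $D_{k-1}$ into a number $D'$ with $|D'|\le|D_{k-1}|$. The truncation is also non-expansive, so $|D_k|\le|D'+\varepsilon_kx_k|$. Hence
$$\mathbb E[D_k^2\mid\varepsilon_1,\dots,\varepsilon_{k-1}]\le D_{k-1}^2+x_k^2.$$
The variable $Y=f(x)-f((1+\varepsilon)x)$ satisfies
$$|Y|\le\beta|D_s|\le\frac\beta2\Big(\frac{D_s^2}{\|x\|_2}+\|x\|_2\Big).$$
Lemma 3.1 with $\xi_k=(D_k^2,1)$ gives a variable $\widehat Y(x)$ with mean $\mathbb EY$ and $|\widehat Y(x)|\le\beta\|x\|_2$. Set $\widehat Y(0)=0$.

It remains to deal with unusually large sets $S$. Sample $S$ as above and, with probability $1/2$, replace it by its union with one uniform index. With respect to the original law, the resulting set has density
$$\rho(S)=\frac12\Big(1+\frac{2^\ell|S|}{n}\Big)\ge\sqrt{\frac{2^\ell|S|}{n}}.$$
Put $x=2^\ell x^0\mathbf 1_S$ and $\Delta_\ell=\widehat Y(x)/\rho(S)$. This has the required mean. The bound follows from $\|x\|_2\le2^\ell w\sqrt{|S|}$. ∎

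**Theorem 3.3.** Suppose all $\varphi_i\ge\delta>0$. For every $T>0$, the net can be simulated exactly on $[0,T]$ at expected cost
$$O\big(N+NT\min\{N,\,1+N^{3/2}w\}\big),$$
where the constant depends only on $\delta,\Lambda,\beta$. The influences need no preprocessing.

*Proof.* Let $m\ge0$ be the largest integer with $\sum_{\ell<m}b_\ell\le\delta$. Select each $\ell\in\{0,\dots,m-1\}$ with probability $b_\ell/\delta$, and select nothing with the remaining probability. Both steps take $O(1)$ operations, by inverting a geometric sum. Put
$$F=f(x^m)+\delta\,\Delta_\ell/b_\ell,$$
omitting the second term if nothing was selected.

The first term lies in $[\delta,\Lambda]$ and the second in $[-\delta,\delta]$. Moreover,
$$\mathbb EF=\mathbb Ef(x^m)+\sum_{\ell<m}\big(\mathbb Ef(x^\ell)-\mathbb Ef(x^{\ell+1})\big)=f(x^0).$$
Thus (2) holds with $\Lambda'=2\Lambda$.

Let $\kappa=\beta w\sqrt n/\delta$. If $\kappa>1$, then $m=0$ and $F$ costs $O(n)$. If $\kappa\le1$, the maximality of $m$ gives $4\kappa2^{m/2}>1$, so $2^{-m}\le4\kappa$. The expected cost is then at most a constant times
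$$1+n2^{-m}+\sum_{\ell<m}\kappa2^{\ell/2}(1+n2^{-\ell})=O(1+\kappa n).$$
In both cases it is $O(1+\min\{n,n^{3/2}w\})$.

By Proposition 2.1, conditionally on the candidate times, $\mathbb En=O(N)$ and $\mathbb En^{3/2}=O(N^{3/2})$. There are $2\Lambda NT$ candidates on average, and initialization costs $O(N)$. ∎

**Remark.** The expected number of discharges is at least $\delta NT$. This gives the cost per discharge stated in the introduction.

**Corollary 3.4.** Suppose all $\varphi_i\ge\delta>0$, and each neuron comes with an array of its non-zero incoming influences and their sources, of length at most $K\le N$. Then exact simulation on $[0,T]$ has expected cost
$$O\big(N+NT(1+K^{3/2}w)\log^3N\big).$$
If $\sum_j|W_{j\to i}|\le L$ for all $i$, the cost is $O(NK+NT\sqrt K\log^3N)$ regardless of $w$, with a constant that also depends on $L$.

*Proof.* Keep a separate list of discharges for each neuron. For each unit interval $[b,b+1)$ with $b$ an integer, let $\Gamma_b$ be the largest number of discharges of a single neuron in it so far. Let $h$ be the sum of $\Gamma_b$ over the intervals meeting $(t_0,t)$. With running totals, these quantities take $O(1)$ operations per discharge or candidate.

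Now index $x^0$ by the $n=Kh$ pairs $(q,r)$ with $q\le K$ and $r\le h$. The pair refers to the $r$-th most recent discharge of the $q$-th source. Its entry is zero if that discharge does not exist or precedes $t_0$. The construction of $F$ is unchanged, except that the sampled entries must be sorted by time. It therefore costs
$$O\big((1+n^{3/2}w)\log(n+2)\big)=O\big((1+K^{3/2}w)(1+h)^2\log N\big).$$

Each $\Gamma_b$ is bounded by the maximum of $N$ Poisson variables of mean $2\Lambda$, so its $L^4$ norm is $O(\log N)$. For fixed $i$ and $t$, we have $\mathbb P(t-t_0\ge s)\le e^{-\delta s}$. The inequalities of Minkowski and Cauchy–Schwarz give $\mathbb Eh^2=O(\log^2N)$. Integrating against the rate of candidates proves the first claim.

For the second, split each influence into $\lceil K|W_{j\to i}|/L\rceil$ equal parts. Each neuron then has at most $2K$ parts, of size at most $L/K$. The parts of one influence have the same sign, so applying them in succession has the same effect as applying their sum. ∎

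### 3.3. Non-negative influences

Without inhibition the truncation never acts, and we can exploit smoothness. We can also allow rates that vanish at zero.

Call a function $\psi\ge0$ *$R$-regular* if $\psi(0)=0$ and $\psi$ is non-decreasing and of class $C^2$ on $(0,\infty)$, with
$$u\psi'(u)+u^2|\psi''(u)|\le R\,\psi(u).$$
Both bounded families of [6] are regular: $1-e^{-\alpha u}$ with $R=3$, and $u^r/(u^r+\alpha)$ with $R=r^2+2r$. For $h>0$, put
$$\psi_h(u)=\psi(u)(1-h/u)^+,\qquad\psi_h(0)=0.$$

**Lemma 3.5.** Suppose the influences are non-negative, $V$ is a power decay, and $\psi$ is $R$-regular and $\beta$-Lipschitz. There is $C_1=C_1(R,\gamma)$ with the following property. For $h_\ell=C_12^\ell w$, one can sample, at expected cost $O(1+n2^{-\ell})$, a variable in $[0,2\beta h_\ell]$ with mean
$$\mathbb E\psi_{h_\ell}(u(x^\ell))-\mathbb E\psi_{h_{\ell+1}}(u(x^{\ell+1})).$$

*Proof.* Sample $x=x^\ell$, condition on it and delete its zero entries. The remaining entries lie in $(0,w']$, where $w'=2^\ell w$. Write $h=h_\ell$. Constants $C$ below depend only on $R$ and $\gamma$.

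*First step: a linear recursion.* Replay $x$, $(1+\varepsilon)x$ and $(1-\varepsilon)x$ together. Call the running potentials $u$, $u_+$ and $u_-$, and put
$$e=u-\frac{u_++u_-}{2},\qquad\eta_\pm=\frac{u_\pm}{u}-1,\qquad z=u(\eta_+^2+\eta_-^2).$$
Inputs leave $e$ unchanged. The decay is non-decreasing and concave in the potential, so it preserves $e\ge0$. Thus $0\le u_\pm\le2u$ throughout. When $u=0$, set $\eta_\pm=z=0$.

At an input $x_k$, the conditional mean of the new value of $z$ is
$$\frac{uz+2x_k^2}{u+x_k}.\tag{3}$$

During a decay, $|\eta_\pm|$ does not increase, because $\mu v^{\gamma-1}$ is non-decreasing in $v$. Choose $C_0\ge0$ with $(1+\eta)^\gamma\le1+\gamma\eta+C_0\eta^2$ on $[-1,1]$. Then
$$\frac{de}{dt}=\mu\Big(\frac{u_+^\gamma+u_-^\gamma}2-u^\gamma\Big)\le\mu u^{\gamma-1}(C_0z-e).$$
Since $du/dt=-\mu u^{\gamma-1}u$, a period of decay that multiplies $u$ by $r\le1$ gives
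$$z_{\rm new}\le rz,\qquad e_{\rm new}\le re+(1-r)C_0z.\tag{4}$$

The coefficients in (3) and (4) depend only on the replay of $x$, and not on the signs. An input followed by a decay thus supplies a matrix $M_k$ for Lemma 3.1, with $\xi_k=(z,e,1)$. The corresponding deterministic recursion starts from $z=e=0$ and preserves the bounds
$$z\le2w',\qquad e\le2C_0w'.\tag{5}$$

*Second step: a pointwise bound.* From now on the symbols denote final values. Put
$$g=\psi_h(u)-\psi_{2h}(u),\qquad Y=\psi_{2h}(u)-\frac{\psi_{2h}(u_+)+\psi_{2h}(u_-)}2.$$
The number $g$ does not depend on the signs. Since $\psi(u)\le\beta u$, we have $0\le g\le\beta h$. We claim that
$$|Y|\le g\Big(\frac12+C\,\frac{e+z}{h}\Big).\tag{6}$$

Let $\eta=\max|\eta_\pm|$. Regularity gives $\psi(v)\le2^R\psi(u)$ for $v\le2u$. It also shows that $\psi_{2h}$ is Lipschitz on $[u/2,2u]$ with constant $C\psi(u)/u$. There are four cases.

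1. If $u\le h$, then $u_\pm\le2h$, so $Y=g=0$.
2. If $h<u<3h/2$, then $\psi_{2h}(u)=0$ and $\psi_{2h}(u_\pm)\le\psi_{2h}(2u)\le2^Rg$. Also $Y=0$ unless $\eta\ge1/3$. Hence $|Y|\le Cg\eta^2$.
3. If $3h/2\le u<4h$, then $g\ge\psi(u)/4$. We have $|Y|\le C\psi(u)\eta$, by the Lipschitz bound if $\eta\le1/2$ and by $|Y|\le2^R\psi(u)$ otherwise. Hence $|Y|\le g/2+Cg\eta^2$.
4. If $u\ge4h$, then $g=\psi(u)h/u$, and $|\psi_{2h}''|\le C\psi(u)/u^2$ on $(u/2,2u)$. For $\eta\le1/2$, Taylor's formula gives $|Y|\le C\psi(u)(e/u+\eta^2)$. For $\eta>1/2$, the same bound follows from $|Y|\le2^R\psi(u)$.

Since $u\eta^2\le z$, and $u>h$ in the last three cases, (6) follows.

*Third step: the estimator.* By Lemma 3.1, (5) and (6), we can sample $\widehat Y$ with mean $\mathbb EY$ and
$$|\widehat Y|\le g(1/2+Cw'/h).$$
For $C_1$ large, this is at most $g$. Then $g+\widehat Y$ lies in $[0,2g]$ and has the required mean. ∎

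**Theorem 3.6.** Suppose the influences are non-negative and the decays are power decays with exponent $\gamma$. Suppose $\varphi_i=\delta+\psi^{(i)}$, where $\delta\ge0$ and each $\psi^{(i)}$ is $R$-regular. Put $\tau=\min\{T,1/\delta\}$. Then the net can be simulated exactly on $[0,T]$ at expected cost
$$O\Big(N+NT\big(1+\tau Nw\log(2+1/w)\big)\Big),$$
where the constant depends only on $\Lambda,\beta,R,\gamma$.

*Proof.* If $h_0\ge1$, take $F=f(x^0)$, at cost $O(1+n)=O(1+nw)$.

Otherwise let $m$ be the least integer with $h_m\ge1$, and write
$$\psi(u(x^0))=(\psi-\psi_{h_0})(u(x^0))+\sum_{\ell<m}\Big(\mathbb E\psi_{h_\ell}(u(x^\ell))-\mathbb E\psi_{h_{\ell+1}}(u(x^{\ell+1}))\Big)+\mathbb E\psi_{h_m}(u(x^m)).$$
The first term lies in $[0,\beta h_0]$ and is computed by a full replay. Lemma 3.5 estimates each term of the sum by a variable in $[0,2\beta h_\ell]$. One replay of $x^m$ estimates the last term by a variable in $[0,\Lambda]$.

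These upper bounds add up to a number in $[\Lambda,\Lambda+5\beta]$. Select one term with probability proportional to its bound, divide its estimate by that probability, and add $\delta$. This gives (2) with $\Lambda'=2\Lambda+5\beta$. The expected cost is
$$O\Big(1+\sum_{\ell\le m}h_\ell\,n2^{-\ell}\Big)=O\big(1+nw\log(2+1/w)\big).$$

The sum of $n$ over all candidates is at most the number of pairs of candidates, which has mean $O(N^2T^2)$. If $\delta>0$, Proposition 2.1 also bounds the mean of this sum by $O(N^2T/\delta)$. ∎

## 4. Optimality

In this section all neurons share one power decay and one non-decreasing rate function $\varphi$, and the time interval is $[0,1]$. Constants may depend on the decay and on $\varphi$.

An algorithm may now compute for free, and it knows everything except the influences. We count its number $Q$ of queries, in one of three models.

- **(R)** A query reads one influence.
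- **(O)** A query is an arbitrary yes/no question about the outgoing influences of one neuron.
- **(I)** A query reads one cell of a table computed in advance from the incoming influences of one neuron. Each table has at most $N^\nu$ cells of $\nu\log_2N$ bits, for a fixed $\nu$.

Model (O) permits unlimited preprocessing of each outgoing list. In the nets below, each influence has at most two possible values, so lower bounds for (O) also apply to (R).

### 4.1. Rates that are positive at rest

Suppose that $\delta=\varphi(0)>0$ and that the right derivative $\varphi'(0)$ exists and is positive.

Let $n=\lfloor N/3\rfloor$. Take $2n$ sources $j^+,j^-$ and $n$ targets $i$, with $1\le i,j\le n$. For $\sigma>0$ and independent uniform signs $\omega_{ji}$, put
$$W_{j^\pm\to i}=\pm\,\omega_{ji}\,\sigma/\sqrt n.$$
All other influences and all initial potentials are zero. The sources discharge as independent Poisson processes $\Pi_j^\pm$ of rate $\delta$; write $\Pi$ for this family.

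Let $y_i$ be the indicator that target $i$ is silent on $[0,1]$, and put
$$\zeta_j=\operatorname{sgn}\big(\Pi_j^+(1)-\Pi_j^-(1)\big)\in\{0,\pm1\},\qquad Z_i=\frac1{\sqrt n}\sum_j\omega_{ji}\zeta_j.$$
We use two test variables, both of mean zero given $\Pi$:
$$\chi_i=\cos(\theta Z_i)-\prod_j\cos\frac{\theta\zeta_j}{\sqrt n},\qquad\chi_i'=\frac1n\sum_j\zeta_j^2-Z_i^2.$$
The truncation at zero correlates them with $y_i$. We will see that an algorithm cannot reproduce this correlation with few queries.

**Lemma 4.1.** There are $\theta\in(0,1]$ and $c,\sigma_0>0$ such that, for all large $n$ and all $0<\sigma\le\sigma_0$,
$$\mathbb E[y_i\chi_i]\ge c\sigma,\qquad\mathbb E[y_i\chi'_i]\ge c\sigma,\qquad\mathbb P\big(\mathbb E[y_i\chi_i\mid\Pi]\ge c\sigma\big)\ge0.9.$$

*Proof.* We take limits along an arbitrary sequence with $n\to\infty$ and $\sigma\to0$.

*First step: a Gaussian limit.* Let
$$X^i_t=n^{-1/2}\sum_j\omega_{ji}\big(\Pi_j^+(t)-\Pi_j^-(t)\big).$$
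This is a rescaled symmetric simple random walk. All moments of $\|X^i\|_\infty$ and $Z_i$ are bounded uniformly in $n$.

By the central limit theorem and Donsker's theorem, $(X^i,Z_i)$ converges in law to a centred Gaussian pair $(B,G)$, where $B$ is a multiple of Brownian motion. Given their numbers, the discharge times of the sources are uniform, so
$$\operatorname{Cov}(B_t,G)=t\,\mathbb E|\Pi_1^+(1)-\Pi_1^-(1)|.$$
Hence $B_t=B_t'+\rho\,tG$, with $\rho>0$ and $B'$ independent of $G$. The pairs for $i=1$ and $i=2$ are uncorrelated, so they converge jointly to independent copies of $(B,G)$.

*Second step: the potential.* Let $u_t$ be the potential that target $i$ would have without resets. Then
$$\mathbb E[y_i\mid\omega,\Pi]=\exp\Big(-\int_0^1\varphi(u_t)\,dt\Big).$$
Put $\mu_0=\mu$ if $\gamma=1$, and $\mu_0=0$ otherwise. Define
$$\Phi(X)=\int_0^1\sup_{0\le s\le t}\int_{(s,t]}e^{-\mu_0(t-r)}\,dX_r\;dt,$$
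where the inner integral is defined by parts. The functional $\Phi$ is non-negative, convex, positively homogeneous and Lipschitz in the uniform norm.

For $\gamma=1$, solving the truncated recursion gives $\int_0^1u_t\,dt=\sigma\Phi(X^i)$. For every $\gamma$, comparison with the case of no decay gives $0\le u_t\le2\sigma\|X^i\|_\infty$. For $\gamma>1$, the total decay is therefore at most $\mu(2\sigma\|X^i\|_\infty)^\gamma$, and the same identity holds up to this error.

Consequently, jointly with the convergence of the first step,
$$J_i:=\sigma^{-1}\big(\mathbb E[y_i\mid\omega,\Pi]-e^{-\delta}\big)\ \Longrightarrow\ -e^{-\delta}\varphi'(0)\,\Phi(B).$$
We also have $|J_i|\le2\beta\|X^i\|_\infty$.

*Third step: positivity.* The function $q(g)=\mathbb E[\Phi(B)\mid G=g]$ is convex and non-negative, and it tends to infinity as $g\to+\infty$. So $q(g)+q(-g)$ is a non-constant, non-decreasing function of $|g|$. It follows that $\operatorname{Cov}(\Phi(B),G^2)>0$. By dominated convergence, $\operatorname{Cov}(\Phi(B),\cos\theta G)<0$ for small $\theta>0$. Fix such a $\theta\le1$.

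We have $\sigma^{-1}\mathbb E[y_i\chi_i\mid\Pi]=\mathbb E[J_i\chi_i\mid\Pi]$. The mean of this variable tends to
$$-e^{-\delta}\varphi'(0)\operatorname{Cov}(\Phi(B),\cos\theta G)>0.$$
Its second moment is $\mathbb E[J_1\chi_1J_2\chi_2]$, which tends to the square of that limit. So the variable converges in $L^2$ to a positive constant. In the same way,
$$\sigma^{-1}\mathbb E[y_i\chi'_i]\to e^{-\delta}\varphi'(0)\operatorname{Cov}(\Phi(B),G^2)>0.$$
The sequence was arbitrary, so the lemma follows. ∎

**Theorem 4.2.** Suppose $\varphi(0)>0$ and $\varphi'(0)>0$, and put $q_N=N\min\{N,N^{3/2}w\}$. There are $c',L>0$ such that the following holds for large $N$. Each algorithm described below, required to work for all influences in $[-w,w]$, satisfies the stated bound on some such net.

1. In model (R), if $w\ge L/N$ and the output law is always within total variation distance $1/2$ of the correct law, then $\mathbb EQ\ge c'q_N$.
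2. In model (O) or (R), if the algorithm is exact, then $\mathbb EQ\ge c'q_N$.
3. In model (I), if $w\ge1/N$ and the algorithm is exact, then $\mathbb EQ\ge c'q_N/\log N$, where $c'$ also depends on $\nu$.

*Proof.* Use the random net above with $\sigma=\min\{w\sqrt n,\sigma_0\}$, so that $\sigma n^2$ has order $q_N$. It suffices to bound $\mathbb EQ$ on average over $\omega$. The variables $y_i$ and $\zeta_j$ are now read from the output of the algorithm.

*First step: the correlation that queries can create.* Work in model (O) or (R). Let $\pi$ consist of the internal randomness of the algorithm and the answers it receives. The output is determined by $\pi$. Given $\pi$, the vectors $(\omega_{ji})_i$ are independent for different $j$, because each query concerns at most one of them.

Put $m_{ji}=\mathbb E[\omega_{ji}\mid\pi]$ and $s_j=\theta\zeta_j/\sqrt n$. Taking the modulus of the characteristic function gives
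$$\mathbb E[\cos\theta Z_i\mid\pi]\le\prod_j\big(\cos^2s_j+m_{ji}^2\sin^2s_j\big)^{1/2}.$$
Each factor lies in $[0,1]$. It exceeds $\cos s_j$ by at most $m_{ji}^2/n$, since $\cos s_j\ge1/2$. Therefore $\Sigma=\sum_iy_i\chi_i$ satisfies
$$\mathbb E[\Sigma\mid\pi]\le\frac1n\sum_{i,j}m_{ji}^2.\tag{7}$$

*Second step: part 2.* By Pinsker's inequality, $m_{ji}^2$ is at most twice the relative entropy of the conditional law of $\omega_{ji}$ with respect to its original law. Relative entropy with respect to a product measure is superadditive. So $\mathbb E\sum m_{ji}^2$ is at most twice the mutual information between $\omega$ and $\pi$.

Given the internal randomness, the strings of answers form a prefix code. Hence this information is at most $(\ln2)\,\mathbb EQ$. By exactness, Lemma 4.1 and (7),
$$c\sigma n\le\mathbb E\Sigma\le2\,\mathbb EQ/n.$$

*Third step: part 1.* Choose $L$ so that $16/(c^2\sigma^2n)\le0.1$ for large $N$.

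Under the true law and given $\Pi$, the variables $y_i\chi_i$ are independent, identically distributed and bounded by $2$. Lemma 4.1 and Chebyshev's inequality give $\mathbb P(\Sigma\ge c\sigma n/2)\ge0.8$. So this event has probability at least $0.3$ for the algorithm.

In model (R), the unread signs remain independent and uniform given $\pi$. Thus $\sum m_{ji}^2\le Q$ and $\operatorname{Var}(\Sigma\mid\pi)\le n$. By (7) and Chebyshev's inequality,
$$0.3\le\mathbb P(\Sigma\ge c\sigma n/2)\le\mathbb P(Q\ge c\sigma n^2/4)+0.1.$$
Hence $\mathbb EQ\ge c\sigma n^2/20$.

*Fourth step: part 3.* This argument is in the spirit of the lower bounds for the gap Hamming problem [5, 17].

Fix $i$. Let $\pi_i$ list the addresses and contents of the $Q_i$ cells read from the table of target $i$. Condition on $(\pi_i,y_i)$. This imposes one condition on $\omega_{\cdot i}$ and a separate one on all the remaining randomness. The remaining randomness and $\pi_i$ determine the output. Hence $\omega_{\cdot i}$ and $\zeta$ are conditionally independent.

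Let $A$ and $A'$ be their conditional second moment matrices, with the diagonals replaced by zero. Then
$$\mathbb E[\chi_i'\mid\pi_i,y_i]=-\operatorname{tr}(AA')/n.$$
Both matrices have eigenvalues at least $-1$. So their negative parts $A_-$ and $A'_-$ have operator norm at most $1$.

Let $\kappa$ be the sum of the relative entropies of the two conditional laws with respect to the unconditional laws. By exactness, each unconditional law has independent centred coordinates bounded by $1$. For such a vector $v$, the Hanson–Wright estimate [16, proof of Theorem 1.1] states that
$$\mathbb E\exp\Big(\lambda\sum_{j\ne k}M_{jk}v_jv_k\Big)\le\exp\big(C\lambda^2\|M\|_F^2\big)$$
whenever $\|M\|_{\rm op}\le1$ and $0<\lambda\le\lambda_0$. Here $C$ and $\lambda_0$ are absolute constants and $\|\cdot\|_F$ is the Frobenius norm.

Take $\lambda=\min\{\lambda_0,1/(2C)\}$. For symmetric $M$ with $\|M\|_{\rm op}\le1$, the variational inequality for relative entropy gives
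$$\max\{\operatorname{tr}(MA),\operatorname{tr}(MA')\}\le\kappa/\lambda+\tfrac12\|M\|_F^2.$$
The choices $M=-A_-$ and $M=-A'_-$ show that $\|A_-\|_F^2$ and $\|A'_-\|_F^2$ are at most $2\kappa/\lambda$. The choices $M=A_-$ and $M=A'_-$ then give
$$0\le\operatorname{tr}\big((A+A_-)(A'+A'_-)\big)\le\operatorname{tr}(AA')+6\kappa/\lambda.$$

By Lemma 4.1, it follows that $c\sigma\le6\,\mathbb E\kappa/(\lambda n)$. Now $\mathbb E\kappa$ is at most twice the entropy of $(\pi_i,y_i)$, which is $O((1+\mathbb EQ_i)\log N)$. Since $\sigma n$ has order at least $\sqrt N$, we get $\mathbb EQ_i\ge c''\sigma n/\log N$ for some $c''>0$. Summing over $i$ completes the proof. ∎

### 4.2. Rates that vanish at rest

When the rate can vanish, an exact algorithm may output a discharge only after ruling out every net in which that discharge is impossible. A similar obstruction is known for Bernoulli factories [10].

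**Theorem 4.3.** Suppose $\varphi(u)=0$ if and only if $u=0$. There is $c>0$ such that the following holds for large $N$. Every algorithm in model (O) or (R) that is exact for all nets with influences in $[-1/N,0]$ has $\mathbb EQ\ge cN^2$ on one of them.

*Proof.* Take $n=\lfloor N/2\rfloor$ sources with initial potential $1$. Let $p>0$ be the probability that a given source discharges in $[0,1/2]$, and let $J$ be the set of those that do.

Take $n$ targets with initial potential $a=p/16$, and put $q=V(a,1)/2$. Let $W_{j\to i}=-\omega_{ji}/N$, where the $\omega_{ji}$ are independent Bernoulli variables with parameter $q$. All other influences are zero. Let $E_i$ be the event that $|J|\ge pn/2$ and target $i$ discharges in $(1/2,1]$.

With probability at least $1/2$, we have $\sum_j\omega_{ji}\le qN$. In that case the potential of $i$ stays at least $q$ on $[0,1]$ until it discharges. Hence $\mathbb P(E_i)$ is bounded below by a positive constant.

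On the other hand, if $\sum_{j\in J}\omega_{ji}\ge aN$, the potential is zero from time $1/2$ on, and $E_i$ is impossible. There are finitely many matrices $\omega$. So, for almost every value of its internal randomness, an exact algorithm respects this restriction on all of them.

Call $(j,i)$ *certified* if $\omega_{ji}=0$ in every matrix consistent with the answers. The consistent matrices form a product over $j$. So, for each $i$, one of them has $\omega_{ji}=1$ for all uncertified $j$, and the algorithm gives the same output on it. On $E_i$, the number of certified pairs $(j,i)$ is therefore at least
$$pn/2-aN\ge pn/4.$$

Given the internal randomness, a string of answers that certifies $k$ pairs has probability at most $(1-q)^k$. The conditional entropy of the answers is thus at least $q\sum_i\mathbb P(E_i)\,pn/4$. It is also at most $(\ln2)\,\mathbb EQ$, and the theorem follows. ∎

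**Remark.** Exactness is essential in Theorem 4.3, as a sequential test in the manner of [1] shows. In the notation of Section 3, monotonicity and non-expansiveness give
$$|u(x)-u(x')|\le\max_k\Big|\sum_{r\ge k}(x_r-x'_r)\Big|.$$
Let $\lambda\ge1$, $2^\ell\le n/\lambda$ and $r_\ell=3\beta w\sqrt{2^\ell n\lambda}$. The maximal Bernstein inequality gives $|f(x^\ell)-f(x^0)|\le r_\ell$ except with probability $2e^{-\lambda}$.

Draw $Z$ uniformly in $[0,\Lambda]$. Start from the largest admissible $\ell$, or from $0$ if there is none. Decrease $\ell$ until $|Z-f(x^\ell)|>r_\ell$ or $\ell=0$, and accept the candidate if $Z<f(x^\ell)$. Each level $\ell$ after the first is reached with probability $O(r_{\ell+1})$, so the expected cost is $O(\lambda+n^{3/2}w\sqrt\lambda)$.

For $w=1/N$, take $\lambda$ to be a large multiple of $\log(N/\eta)$. A union bound over levels and candidates gives total variation error at most $\eta$ on $[0,1]$, at cost $O(\lambda+\sqrt{N\lambda})$ per neuron.

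### 4.3. The cost of exact simulation

We can now describe the cost for a fixed type of neuron.

**Theorem 4.4.** Fix a power decay and a rate $\varphi=\delta+\psi$, where $\delta\ge0$ and $\psi(u)$ is $1-e^{-\alpha u}$ or $u/(u+\alpha)$, with $\alpha>0$. Consider nets with $|W_{j\to i}|\le1/N$ and arbitrary initial potentials, and count operations as in Section 2. The least worst-case expected cost per neuron of exact simulation on $[0,1]$ is:

1. $O(\log N)$, if the influences are required to be non-negative;
2. $\Theta(\sqrt N)$, if their signs are arbitrary and $\delta>0$;
3. $\Theta(N)$, if their signs are arbitrary and $\delta=0$.

*Proof.* Part 1 follows from Theorem 3.6. Part 2 follows from Theorems 3.3 and 4.2. In part 3, the lower bound is Theorem 4.3, and the replay algorithm with $F=f(x^0)$ gives the upper bound. ∎

**Observation.** The bound of Theorem 3.3 holds for every horizon. The lower bounds concern a unit interval and preprocessing done neuron by neuron, so they do not exclude further savings in long runs or after processing the whole matrix at once. Our algorithms do not cover the unbounded monomial rates of [6], and we do not know whether the logarithm in Theorem 3.6 is necessary.
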